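# Dynamic treatment effects: the exact range of doubly robust inference under model misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on a dynamic treatment effect uses a propensity score and an outcome regression at every exposure, and some of these models will be wrong. For two exposures, Zhang, Ji and Bradic obtained root-$N$ inference when one model per exposure is correct, under conditions on products of sparsity levels. We determine how much sparsity is needed, for any fixed number of exposures and every pattern of misspecification. Each product can be replaced by a minimum, and the remaining parameters may be fully dense. One estimator attains the resulting rate without knowing the pattern or the sparsity levels, and we prove a matching lower bound. The requirement does not separate across exposures: a misspecified propensity score with a sparse limit compensates for a dense outcome regression only if the earlier propensity limits are sparse too. With at most $N^{1-\epsilon}$ covariates, a second estimator needs no sparsity at all.

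## 1 Introduction

Longitudinal observational studies record treatments and confounders repeatedly, so the history that must be adjusted for can outgrow the sample. Doubly robust methods protect against some misspecified models. In high dimensions, they pay for this protection with sparsity assumptions, including assumptions on the limits of the wrong models. This paper identifies which of these assumptions are unavoidable.

### 1.1 Causal effects with several exposures

Fix $T\ge1$. We observe $N$ independent copies of $W=(S_1,A_1,\dots,S_T,A_T,Y)$, with covariates $S_t$ and binary treatments $A_t$. The history $X_t=(S_1,\dots,S_t)\in\mathbb R^{d_t}$ contains an intercept, and $d=d_T$. Put $R_t=A_1\cdots A_t$ and $R_0=1$. The law of $W$ may depend on $N$.

The target is $\theta=E\,Y(\mathbf 1)$, the mean potential outcome under treatment at every exposure. Other paths follow by relabelling. The propensity scores (PS) and outcome regressions (OR) are
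$$\pi_t=\Pr(A_t=1\mid X_t,R_{t-1}=1),\qquad \mu_t=E\{Y(\mathbf 1)\mid X_t,R_{t-1}=1\}.$$

**Assumption 1.** For every $t$ and a constant $C_0$: (a) $Y(\mathbf 1)\perp A_t\mid X_t,R_{t-1}=1$; (b) $Y=Y(\mathbf 1)$ when $R_T=1$; (c) $E[R_{t-1}/\{\pi_t(1-\pi_t)\}]\le C_0$.

Call $\pi_t$ *correct* if it is logistic in $X_t$, and $\mu_t$ *correct* if it is linear in $X_t$.

**Assumption 2 (Sequential model double robustness).** For every $t$, at least one of $\pi_t,\mu_t$ is correct.

Given working inverse propensities $\omega_t(X_t)$ and working regressions $m_t(X_t)$, set
$$w_0=1,\quad w_t=w_{t-1}A_t\omega_t,\qquad Y_{T+1}=R_TY,\quad Y_t=m_t+A_t\omega_t(Y_{t+1}-m_t).$$
The doubly robust score (Bang and Robins, 2005) is $\psi=Y_1$. For every $0\le\tau\le T$,
$$\psi=\sum_{t\le\tau}(w_{t-1}-w_t)m_t+w_\tau Y_{\tau+1}.\tag{1.1}$$

### 1.2 Earlier results

Call a vector *ultra-sparse* if it has $o(\sqrt N/\log d)$ nonzero entries.

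Luedtke et al. (2017) and Rotnitzky et al. (2017) studied estimation under Assumption 2. In high dimensions, Bradic et al. (2024) obtain inference when all models are correct. Viviano and Bradic (2021) leave the PS unrestricted but need every OR to be linear and accurately estimable. The closest work is Zhang, Ji and Bradic (2021), henceforth ZJB, which extends the calibrated estimators of Tan (2020) and Smucler et al. (2019) to $T=2$. Its main result, Theorem 3.2, covers all of Assumption 2. It requires all four limiting parameters to be sparse, together with the product conditions in Table 3.1 below.

More is known for $T=1$. With both models correct, Bradic, Wager and Zhu (2019) need one to be ultra-sparse and the other moderately sparse. Liu et al. (2023) need one correct ultra-sparse model and allow the other to be arbitrary. Cai and Guo (2017) and Bradic, Chernozhukov, Newey and Zhu (2019) give lower bounds in correctly specified regression models. These results do not say whether the sparse limit of a wrong model can replace sparsity of a correct one, or how exposures interact.

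### 1.3 Removing the products: population moment control

ZJB choose the limiting parameters so that the expected gradient of $\psi$ vanishes. We make the population gradient *at the fitted nuisances* of order $\sqrt{\log(d\vee N)/N}$ in every coordinate, even when the fits are inconsistent. The bias then involves only one estimation error per exposure, by a Hölder argument of the kind used by Bradic, Wager and Zhu (2019).

This gives a faster rate (Theorem 3.1) and inference under weaker conditions (Theorem 3.2). A higher-order correction removes sparsity in moderate dimension (Theorem 3.3). The lower bound in Theorem 3.4 then gives the exact range of root-$N$ estimation when the dimension is not close to $N$ (Corollary 3.5).

## 2 The estimators

Consider the moment functions
$$G_t^\gamma(W,b)=w_{t-1}\{A_t(1+e^{-X_t^\top b})-1\}X_t,\qquad G_t^\beta(W,b)=w_{t-1}A_t(\omega_t-1)(Y_{t+1}-X_t^\top b)X_t.\tag{2.1}$$
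Define $\gamma_1^*,\dots,\gamma_T^*,\beta_T^*,\dots,\beta_1^*$, in this order, as the roots of their expectations. At each step use the functions $\omega_u^*=1+e^{-X_u^\top\gamma_u^*}$ and $m_u^*=X_u^\top\beta_u^*$ already found. The roots exist and are unique (Section B). For $T=2$ they are ZJB's $\gamma^*,\delta^*,\alpha^*,\beta^*$. Let $\psi^*$ be the corresponding score and $\sigma^2=\operatorname{Var}\psi^*$.

We solve each moment equation by the following routine.

**Algorithm 1 (Sequential solver).** The inputs are a function $G(W,b)\in\mathbb R^p$, $n\ge2$ observations, an integer $L$ with $\log(p\vee n)\le L\le n$, and constants $B,K,\zeta$. Let $F(x)=1+x+x^2/2$, and let $\Pi$ be the projection onto $\mathbb B=\{\|b\|_2\le B\}$. Start with centre $b_0=0$. For $l=0,1,\dots$, run the following epoch as long as $M=2^lL$ unused observations remain.

1. Set $\lambda=2^{-l/2}$ and $u_{1,j}^\pm=\lambda/(2p)$ for $j\le p$.
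2. For $i=1,\dots,M$, take a new observation $W_i$ and set
$$b_i=\Pi(b_0+u_i^+-u_i^-),\qquad u_{i+1,j}^\pm=u_{i,j}^\pm\,\frac{F\{\pm\lambda G_j(W_i,b_i)/K\}}{1+\lambda^2}.$$
3. Replace $b_0$ by the average of $b_1,\dots,b_M$, soft-thresholded at level $\zeta\lambda$.

Return the iterates of the last epoch. We write $\operatorname{av}$ for an average over the iterates of an epoch.

The update combines the unnormalized exponentiated gradient method of Kivinen and Warmuth (1997) with the function of Catoni (2012). Restarts are used for sparse stochastic optimization by Agarwal et al. (2012) and Gaillard and Wintenberger (2017). Small averaged gradients also underlie gradient equilibrium (Angelopoulos et al., 2025) and online multiaccuracy (see Lu et al., 2026).

**Algorithm 2 (The estimator).** Split the sample into parts $\mathcal I_1,\mathcal I_2$ of sizes $N_1,N_2\asymp N$. Put $L_t=\lceil\log(d_t\vee N)\rceil$. For $j=1,2$, cut the complement of $\mathcal I_j$ into $2T$ equal blocks, one for each call below. Each call uses $L=L_t$ and the functions fitted before it.

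1. For $t=1,\dots,T$, apply Algorithm 1 to $G_t^\gamma$. With iterates $\gamma_{t,i}$, set $\hat\omega_t=1+\operatorname{av}e^{-X_t^\top\gamma_{t,i}}$ and $\hat\gamma_t=\operatorname{av}\gamma_{t,i}$.
2. For $t=T,\dots,1$, apply Algorithm 1 to $G_t^\beta$. Let $\hat\beta_t$ be the average iterate and set $\hat m_t=X_t^\top\hat\beta_t$.
3. Evaluate the resulting score $\hat\psi_j$ on $\mathcal I_j$.

Let $\hat\theta_1,\hat\sigma_1^2$ be the sample mean and variance of the scores on $\mathcal I_1$. Let $\hat\theta,\hat\sigma^2$ be those of all $N$ scores.

In each call, $B$, then $K$, then $\zeta$ are sufficiently large constants, determined by $C_0$, $T$ and the constants of earlier calls. The procedure takes polynomial time. It uses neither the sparsity levels nor the identity of the correct models.

For moderate dimension we add a correction in the spirit of higher-order influence functions (Robins et al., 2008). As in Koltchinskii and Li (2023), it evaluates Taylor polynomials at independent estimates. Write $\psi(W;\eta)$ for the score with $\omega_t=1+e^{-X_t^\top\gamma_t}$ and $m_t=X_t^\top\beta_t$, where $\eta=(\gamma_t,\beta_t)_{t\le T}$.

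**Algorithm 3 (The estimator for $d\le N^{1-\epsilon}$).** Put $J=\lceil2/\epsilon\rceil$. For $j=1,2$, use a fixed number of disjoint blocks of size $\asymp N$ from the complement of $\mathcal I_j$.

1. Compute $\hat\eta=(\hat\gamma_t,\hat\beta_t)_t$ as in Algorithm 2. On a new block, let $\hat\Gamma$ be the average of $\nabla^2\psi(W;\hat\eta)$, with matrices of operator norm above $dN^{\epsilon/2}$ replaced by zero.
2. For a function $f$ of $\eta$, define
$$\mathcal T_f(z_1,\dots,z_J)=\sum_{i=0}^J\nabla^if(\hat\eta)[z_1,\dots,z_i]/i!.$$
Set $Z_0=0$. Given copies $Z_l^{(1)},\dots,Z_l^{(J)}$ computed from disjoint blocks, and the average $\mathbb P_n$ over a new block, set
$$Z_{l+1}=Z_l^{(1)}-\hat\Gamma^{-1}\,\mathbb P_n\mathcal T_{\nabla\psi}(Z_l^{(1)},\dots,Z_l^{(J)}).$$
Use a pseudoinverse if $\hat\Gamma$ is singular.
3. Evaluate $\tilde\psi_j=\mathcal T_\psi(Z_J^{(1)},\dots,Z_J^{(J)})$ on $\mathcal I_j$.

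Let $\tilde\theta,\tilde\sigma^2$ be the sample mean and variance of these $N$ scores.

## 3 Estimation, inference and optimality

**Assumption 3 (Moments).** For all $v$ and $t$, $\|v^\top X_T\|_{\psi_2}\le C_0\|v\|_2$ and $E(R_{t-1}X_tX_t^\top)\succeq C_0^{-1}I$. Also $E\,Y(\mathbf 1)^4\le C_0$ and $E\{R_T(Y-\mu_T)^2\}\ge C_0^{-1}$.

This fixes the scale of the outcome, which ZJB allow to grow. At a fixed scale, Assumptions 1 and 3 are weaker than theirs. Overlap is required only on average, none is assumed for the working models, and the outcome needs only four moments.

Let the integers $s_{\gamma,t},s_{\beta,t}\in[2,d_t]$ bound $\|\gamma_t^*\|_0$ and $\|\beta_t^*\|_0$. Put $r_{\gamma,t}^2=s_{\gamma,t}L_t/N$, $r_{\beta,t}^2=s_{\beta,t}L_t/N$ and $\bar r_t=\max_{u\le t}r_{\gamma,u}$. Define
$$r=\max_{t\le T}r_t,\qquad r_t=\begin{cases}r_{\gamma,t}\wedge r_{\beta,t}&\text{if $\pi_t$ and $\mu_t$ are correct},\\ r_{\gamma,t}&\text{if only $\pi_t$ is correct},\\ \bar r_t\wedge r_{\beta,t}&\text{if only $\mu_t$ is correct}.\end{cases}\tag{3.1}$$
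For $s\le d_t$ we have $s\log(d_t\vee N)\le4s\log d_t+N^{1/4}\log N$. Hence the statements below are unchanged if $\log d_t$ replaces $L_t$ in these rates.

**Theorem 3.1 (Convergence rate).** Under Assumptions 1–3 and $\log d=o(N)$,
$$\hat\theta-\theta=O_p(N^{-1/2}+r^2\wedge1).$$

**Theorem 3.2 (Inference under misspecification).** Let Assumptions 1–3 hold and $r=o(N^{-1/4})$.

(a) With no further sparsity, $\sqrt{N_1}(\hat\theta_1-\theta)/\hat\sigma_1\to\mathcal N(0,1)$ in distribution.

(b) If also $r_{\gamma,t}+r_{\beta,t}\to0$ for every $t$, then
$$\hat\theta=\frac1N\sum_{i=1}^N\psi^*(W_i)+o_p(N^{-1/2}),\qquad \frac{\sqrt N(\hat\theta-\theta)}{\sigma}\to\mathcal N(0,1),\qquad \hat\sigma^2=\sigma^2\{1+o_p(1)\}.\tag{3.2}$$

**Remark 1 (Comparison with ZJB).** For $T=2$, (3.2) gives the conclusion of ZJB's Theorem 3.2, with the same variance. This variance is the nonparametric efficiency bound when all models are correct. The extra condition in (b) is part of their Assumption 3, and their product conditions imply $r=o(N^{-1/4})$; see Table 3.1.

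The gain can be polynomial. Take $s_{\gamma,t}\asymp N^{0.49}$, $s_{\beta,t}\asymp N^{0.99}$ and $\log d\asymp\log N$. Their error bound is $N^{-0.26}$ up to logarithms, whereas (3.2) holds in all nine patterns.

*Table 3.1. Conditions for $T=2$ and $d_1\asymp d$, with $s_0=\sqrt N/\log d$. One row applies at each exposure.*

| Exposure | Misspecified | ZJB | Theorem 3.2 |
|---|---|---|---|
| 1 | none, or $\pi_1$ | $s_{\gamma,1}s_{\beta,1}\ll s_0^2$ | $s_{\gamma,1}\wedge s_{\beta,1}\ll s_0$ |
| 1 | $\mu_1$ | $s_{\gamma,1}(s_{\gamma,1}+s_{\gamma,2}+s_{\beta,1}+s_{\beta,2})\ll s_0^2$ | $s_{\gamma,1}\ll s_0$ |
| 2 | none | $s_{\gamma,2}s_{\beta,2}\ll s_0^2$ | $s_{\gamma,2}\wedge s_{\beta,2}\ll s_0$ |
| 2 | $\mu_2$ | $s_{\gamma,2}(s_{\gamma,1}+s_{\gamma,2}+s_{\beta,2})\ll s_0^2$ | $s_{\gamma,2}\ll s_0$ |
| 2 | $\pi_2$ | $(s_{\gamma,1}+s_{\gamma,2})s_{\beta,2}\ll s_0^2$ | $(s_{\gamma,1}\vee s_{\gamma,2})\wedge s_{\beta,2}\ll s_0$ |

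**Theorem 3.3 (Inference without sparsity).** Let Assumptions 1–3 hold and $d\le N^{1-\epsilon}$ for a fixed $\epsilon>0$. Then (3.2) holds for $\tilde\theta$ and $\tilde\sigma^2$.

For the lower bound, let each $S_t$ have $p$ coordinates besides the intercept. Fix the sparsity bounds and a pattern, that is, a list of models required to be correct, with at least one per exposure. Unlisted models may be right or wrong. Let $\mathcal M$ contain all laws that obey these requirements and Assumptions 1 and 3, with $C_0$ sufficiently large in terms of $T$. Put $k=\max_tk_t$, where
$$k_t=s_{\gamma,t}\wedge s_{\beta,t},\qquad k_t=s_{\gamma,t},\qquad\text{or}\qquad k_t=\big(\max_{u\le t}s_{\gamma,u}\big)\wedge s_{\beta,t},$$
according as the list contains both models at $t$, only $\pi_t$, or only $\mu_t$.

**Theorem 3.4 (Lower bound).** Let $p\to\infty$ and $k\le p^{1/2-\epsilon}$ for a fixed $\epsilon>0$. There is $c>0$ such that
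$$\liminf_{N\to\infty}\ \inf_{\check\theta}\ \sup_{\mathcal M}\ \Pr\Big[|\check\theta-\theta|\ge c\Big\{N^{-1/2}+\Big(\frac{k\log p}N\wedge1\Big)\Big\}\Big]\ge\frac13 ,$$
where the infimum is over all estimators.

Theorem 3.1 holds along every sequence of laws, and additional correct models can only reduce $r$. So this is the minimax rate on $\mathcal M$ when $\log p=o(N)$.

**Corollary 3.5 (The root-$N$ range).** Fix $\epsilon>0$. If $p\le N^{1-\epsilon}$, then $\theta$ can be estimated at rate $N^{-1/2}$ uniformly on $\mathcal M$, whatever the sparsity bounds. If $p\ge N^{1+\epsilon}$, this is possible if and only if $k=O(\sqrt N/\log p)$.

**Remark 2 (Interaction between exposures).** Suppose every PS is wrong but has an ultra-sparse limit, and every OR is linear and dense. Theorem 3.2(a) applies, although no correct model is sparse.

However, one ultra-sparse parameter per exposure is not enough. Let $T=2$ and $p\ge N^{1+\epsilon}$, and allow $\pi_2$ to be wrong. Even if $s_{\beta,1}=s_{\gamma,2}=2$, root-$N$ estimation is impossible once $s_{\gamma,1}\wedge s_{\beta,2}\gg\sqrt N/\log p$. The two models also play different roles: a sparse limit of a wrong OR never improves the minimax rate.

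## 4 Theory for the nuisance estimators

Write $P$ for expectation over a new observation, with fitted functions held fixed.

### 4.1 Results for a single moment equation

Put $g(b)=PG(W,b)$. Call $G$ *$(B,K)$-regular* if there is $b^\circ\in\mathbb B$ such that, for all $b\in\mathbb B$:

- (R1) $\max_jPG_j(W,b)^2\le K^2$;
- (R2) $b^\top g(b)\le0$ when $\|b\|_2=B$;
- (R3) $\|g(b)\|_2\le K\|b-b^\circ\|_2$ and $(b^\circ-b)^\top g(b)\ge K^{-1}\|b-b^\circ\|_2^2$.

**Theorem 4.1.** Let $G$ be $(B,K)$-regular, let $\zeta$ be large enough in terms of $B$ and $K$, and put $\lambda_*=\sqrt{L/n}$. There is $C=C(B,K,\zeta)$ such that the output of Algorithm 1 satisfies
$$E\|\operatorname{av}g(b_i)\|_\infty\le C\lambda_*.\tag{4.1}$$
Moreover, for every $s\ge1$ and every $v\in\mathbb B$ with $\|v\|_0\le s$,
$$E\operatorname{av}\{\|b_i-v\|_2^2+\lambda_*\|b_i-v\|_1\}\le C\{s\lambda_*^2+\|g(v)\|_2^2\}.\tag{4.2}$$

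The bound (4.1) concerns the population moment and involves no sparsity.

### 4.2 Results for the nested equations

Put $\lambda_t=\sqrt{L_t/N}$ and
$$e_{\gamma,t}^2=\operatorname{av}\{\|\gamma_{t,i}-\gamma_t^*\|_2^2+\lambda_t\|\gamma_{t,i}-\gamma_t^*\|_1\},\qquad e_{\beta,t}^2=\|\hat\beta_t-\beta_t^*\|_2^2+\lambda_t\|\hat\beta_t-\beta_t^*\|_1.$$
Let $\tau$ be the largest $t$ with $\bar r_t\le r$, or $0$ if there is none. Define
$$\mathcal P=\{1,\dots,\tau\}\cup\{t:\pi_t\text{ is correct and }r_{\gamma,t}\le r\}.$$
By (3.1), every $t\notin\mathcal P$ has $\mu_t$ correct and $r_{\beta,t}\le r$.

**Theorem 4.2.** Under the conditions of Theorem 3.1, for every $t$:

(a) The vectors $P\{\hat w_{t-1}(A_t\hat\omega_t-1)X_t\}$ and $P\{\hat w_{t-1}A_t(\hat\omega_t-1)(\hat Y_{t+1}-\hat m_t)X_t\}$ have sup-norm $O_p(\lambda_t)$.

(b) $e_{\gamma,t}=O_p(\bar r_t)$ and $e_{\beta,t}=O_p\{\max_u(r_{\gamma,u}+r_{\beta,u})\}$.

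(c) $e_{\gamma,t}=O_p(r)$ if $t\in\mathcal P$, and $e_{\beta,t}=O_p(r)$ if $t\notin\mathcal P$.

## 5 Discussion

Product sparsity is not needed for sequentially doubly robust inference. Two consequences of misspecification do remain in high dimensions. A wrong OR requires an ultra-sparse PS at the same exposure, and a wrong PS ties its exposure to all earlier ones.

Corollary 3.5 leaves open the boundary $p=N^{1+o(1)}$, and histories whose dimension crosses $N$ between exposures. Theorem 3.2(a) evaluates the score on a fraction of the sample, which can be any constant below one. The tuning constants depend on $C_0$ and $T$ and are conservative. We have not studied finite-sample performance.

## References

Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Stochastic optimization and sparse statistical recovery. arXiv:1207.4421.

Angelopoulos, A. N., Jordan, M. I. and Tibshirani, R. J. (2025). Gradient equilibrium in online learning. arXiv:2501.08330.

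Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* 61.

Bradic, J., Chernozhukov, V., Newey, W. K. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Bradic, J., Ji, W. and Zhang, Y. (2024). High-dimensional inference for dynamic treatment effects. *Ann. Statist.* 52.

Bradic, J., Wager, S. and Zhu, Y. (2019). Sparsity double robust inference of average treatment effects. arXiv:1905.00744.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Catoni, O. (2012). Challenging the empirical mean and empirical variance. *Ann. Inst. H. Poincaré Probab. Statist.* 48.

Gaillard, P. and Wintenberger, O. (2017). Sparse accelerated exponential weights. arXiv:1610.05022.

Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Inform. Comput.* 132.

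Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.

Liu, L., Wang, X. and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Lu, J., Noarov, G. and Roth, A. (2026). Calibrated multiaccuracy: deterministic and randomized sample complexity. arXiv:2611.03305.

Luedtke, A. R., Sofrygin, O., van der Laan, M. J. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Rotnitzky, A., Robins, J. and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.

Smucler, E., Rotnitzky, A. and Robins, J. M. (2019). A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts. arXiv:1904.03737.

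Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. *Ann. Statist.* 48.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Viviano, D. and Bradic, J. (2021). Dynamic covariate balancing. arXiv:2103.01280.

Zhang, Y., Ji, W. and Bradic, J. (2021). Dynamic treatment effects: high-dimensional doubly robust inference under model misspecification. arXiv:2111.06818.

# Supplementary Material

## A Notation

Constants $c,C$ are deterministic. They may depend on $C_0,T,\epsilon$, the tuning constants and the splitting proportions. Write $\|f\|_{P,q}=(P|f|^q)^{1/q}$.

Call $f$ *tame* if $\|f\|_{P,q}\le C_q$ for every finite $q$. By sub-Gaussianity, $X_t^\top b$ and $e^{X_t^\top b}$ are tame when $\|b\|_2\le C$. Averages, and products of boundedly many factors, preserve tameness.

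Call $m_t$ *admissible* if it equals $X_t^\top b$ for such a $b$. Call $\omega_t$ *admissible* if $\omega_t-1$ is an average of functions $e^{-X_t^\top b}$ for such $b$. Then $\omega_t\ge1$, and $1/(\omega_t-1)$ is tame by Jensen's inequality.

Each $Y_t$ is affine in each of the values $\omega_u,m_u$. At admissible functions, $Y_t$ and its mixed partial derivatives in these values have the form $f_1+f_2R_TY$ with $f_1,f_2$ tame. They are therefore bounded in $L_3$. For two admissible collections and any tame $h$, Hölder's inequality gives
$$\|Y_t-Y_t'\|_{P,2}\le C\sum_{u\ge t}\big(\|\omega_u-\omega_u'\|_{P,6}+\|m_u-m_u'\|_{P,6}\big),\qquad \|P(hfX_t)\|_2\le C\|f\|_{P,2}.\tag{A.1}$$

## B Existence and uniqueness of the limiting parameters

**Lemma S.1.** Let Assumptions 1 and 3 hold, and let the functions entering $G=G_t^\gamma$ or $G_t^\beta$ be admissible. For every sufficiently large constant $B$, and then $K$, $G$ is $(B,K)$-regular, and $b^\circ$ is the only root of $g$.

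*Proof.* We first show that, for $h\ge0$,
$$P(R_{t-1}h^{-1/2})\le C\quad\Longrightarrow\quad P(R_{t-1}h|v^\top X_t|^j)\ge c\quad(\|v\|_2=1,\ j=1,2).\tag{B.1}$$
The Paley–Zygmund inequality gives $\Pr(R_{t-1}|v^\top X_t|\ge c_1)\ge2c_2$. Markov's inequality gives $\Pr(R_{t-1}=1,h<c_3)\le c_2$ for small $c_3$. Together these prove (B.1).

In both cases, $g$ is the gradient of a function with Hessian $-P(R_{t-1}\pi_thX_tX_t^\top)$, where
$$h=\omega_1\cdots\omega_{t-1}e^{-X_t^\top b}\qquad\text{or}\qquad h=\omega_1\cdots\omega_{t-1}(\omega_t-1).$$
On any fixed ball, $h$ and $1/h$ are tame. By Assumption 1(c) and the Cauchy–Schwarz inequality, (B.1) applies to $\pi_th$. So the Hessian has eigenvalues in $[-C,-c]$ on that ball.

For $G_t^\beta$, this gives $b^\top g(b)\le C\|b\|_2-c\|b\|_2^2$. For $G_t^\gamma$, use
$$x\{\pi e^{-x}-(1-\pi)\}\le1+\log(1/\pi)-\pi(1-\pi)|x|.$$
Indeed, for $x\ge0$ the left side is at most $1-(1-\pi)x$. For $x<0$ it equals $|x|(1-\pi e^{|x|})-\pi|x|$, whose first term is at most $\log(1/\pi)$. Since $w_{t-1}\ge R_{t-1}$ is tame, (B.1) yields $b^\top g(b)\le C-c\|b\|_2$.

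The constants in these two bounds do not depend on $B$. Hence $b^\top g(b)<0$ on the sphere of a large constant radius $B$, which is (R2). The strictly concave function with gradient $g$ then has an interior maximizer $b^\circ$ in $\mathbb B$, and this is the unique root. The Hessian bounds give (R3), and Hölder's inequality gives (R1). ∎

Apply the lemma successively in the order of Section 2. All starred and fitted functions are then admissible, and every call of Algorithm 1 is regular given the earlier blocks. We take each $B$ large enough for $\mathbb B$ to contain the corresponding starred parameter.

## C Identification

Let $X_0$ be trivial and $\mu_0=\theta$.

**Lemma S.2.** Let Assumptions 1–3 hold and let $(\omega,m)$ be admissible. Fix $0\le t\le T$, and suppose that for every $u>t$ either $\omega_u=1/\pi_u$ or $m_u=\mu_u$.

(a) $E(Y_{t+1}\mid X_t,R_t=1)=\mu_t$.

(b) If also $\omega_u=\omega_u^*$ for all $u\le t$, then $P\psi=\theta$.

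*Proof.* Assumption 1 gives (a) at $t=T$, and also $E(\mu_u\mid X_{u-1},R_{u-1}=1)=\mu_{u-1}$. If (a) holds at $u>t$, then
$$E(Y_u\mid X_u,R_{u-1}=1)=\mu_u+(1-\pi_u\omega_u)(m_u-\mu_u)=\mu_u.$$
So (a) holds at $u-1$, and backward induction proves it at $t$.

For (b), the definition of $\gamma_u^*$ says that $P\{(w_u^*-w_{u-1}^*)X_u\}=0$. Each $m_u$ is linear, so (1.1) and (a) give $P\psi=P(w_t^*\mu_t)$. Next, $P(w_u^*\mu_u)=P(w_{u-1}^*\mu_u)$. This follows from the same balance equation if $\mu_u$ is correct. If $\pi_u$ is correct, it follows because uniqueness of the root gives $\omega_u^*=1/\pi_u$. Thus $P(w_u^*\mu_u)=P(w_{u-1}^*\mu_{u-1})$, and iteration ends at $\theta$. ∎

By (a), uniqueness and backward induction, $m_t^*=\mu_t$ whenever $\mu_t$ is correct. By (b) with $t=T$, $P\psi^*=\theta$.

## D Proofs of the main results

### D.1 Proofs of the results in Section 3

The proofs of the Section 4 results, given in Section D.2, do not use this subsection.

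**Proof of Theorem 3.1.** Fix one fitted score $\hat\psi$. We show that
$$P\hat\psi-\theta=O_p(r^2).\tag{D.1}$$
Since $\|\hat\psi\|_{P,3}\le C$, the theorem then follows from Chebyshev's inequality, conditionally on the training data.

*Step 1: an unbiased hybrid.* Define
$$(\omega_t^\dagger,m_t^\dagger)=(\omega_t^*,\hat m_t)\quad(t\in\mathcal P),\qquad (\omega_t^\dagger,m_t^\dagger)=(\hat\omega_t,m_t^*)\quad(t\notin\mathcal P).\tag{D.2}$$
Up to time $\tau$ the weights are the starred ones. At each later time, one function is the true one. Lemma S.2(b) gives $P\psi^\dagger=\theta$.

*Step 2: expansion.* Let $D_t=\omega_t^*-\hat\omega_t$ for $t\in\mathcal P$, and $D_t=m_t^*-\hat m_t$ otherwise. The mean value theorem and sub-Gaussianity give, for all $t$ and $q$,
$$\|\hat\omega_t-\omega_t^*\|_{P,q}\le C_qe_{\gamma,t},\qquad\|\hat m_t-m_t^*\|_{P,q}\le C_qe_{\beta,t}.\tag{D.3}$$
Each $D_t$ is tame, and $\|D_t\|_{P,q}=O_p(r)$ by Theorem 4.2(c). Expand the multi-affine function $\psi$ around the fitted values. Terms with at least two factors $D_t$ have mean $O_p(r^2)$, by the $L_3$ bounds of Section A. Therefore
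$$\theta-P\hat\psi=\sum_{t\notin\mathcal P}P\{\hat w_{t-1}(1-A_t\hat\omega_t)D_t\}+\sum_{t\in\mathcal P}P\{\hat w_{t-1}A_t(\hat Y_{t+1}-\hat m_t)D_t\}+O_p(r^2).$$

*Step 3: the linear terms.* By Theorem 4.2(a) and (c), each term of the first sum is $O_p(\lambda_t)\|\hat\beta_t-\beta_t^*\|_1=O_p(r^2)$.

For $t\in\mathcal P$, apply Taylor's theorem to each iterate and average. This gives
$$\|D_t-(\omega_t^*-1)X_t^\top(\hat\gamma_t-\gamma_t^*)\|_{P,2}\le Ce_{\gamma,t}^2.$$
By (D.3), the same bound holds with $\hat\omega_t-1$ in place of $\omega_t^*-1$. Theorem 4.2(a) and (c) then bound each term of the second sum by
$$O_p(\lambda_t)\|\hat\gamma_t-\gamma_t^*\|_1+Ce_{\gamma,t}^2=O_p(r^2).$$
This proves (D.1). ∎

**Proof of Theorem 3.2.** Since $r^2\ge L_T/N$, we have $\log d=o(N)$. So the bias in (D.1) is $o_p(N^{-1/2})$.

For any admissible score, conditioning on $(X_T,A_1,\dots,A_T)$ gives
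$$\operatorname{Var}\psi\ge P\{w_T^2(Y-\mu_T)^2\}\ge C_0^{-1},$$
and $P|\psi|^3\le C$. Given the training data, the Berry–Esseen theorem therefore applies to $\hat\theta_1$ with deterministic constants. The sample variance is consistent because $\hat\psi_1^2$ is bounded in $L_{3/2}$. This proves (a).

Under (b), Theorem 4.2(b), (A.1) and (D.3) give $\|\hat\psi_j-\psi^*\|_{P,2}=o_p(1)$. Also $P(\hat\psi_j-\psi^*)=o_p(N^{-1/2})$. By the conditional Chebyshev and Markov inequalities, $\hat\psi_j-\psi^*$ has sample mean $o_p(N^{-1/2})$ and sample second moment $o_p(1)$ on $\mathcal I_j$. The central limit theorem and the law of large numbers for $\psi^*$ now give (3.2). ∎

**Proof of Theorem 3.3.** By the preceding paragraph, it suffices to prove
$$\|\tilde\psi-\psi^*\|_{P,2}=o_p(1),\qquad P\tilde\psi-\theta=o_p(N^{-1/2}).\tag{D.4}$$
Put $\Psi(\eta)=P\psi(W;\eta)$, $\Gamma=\nabla^2\Psi(\eta^*)$ and $\delta=N^{-\epsilon/4}$. As in Section A, for bounded $\|\eta\|_2$ and each fixed $i$,
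$$\|\nabla^i\psi(W;\eta)[v_1,\dots,v_i]\|_{P,2}\le C\|v_1\|_2\cdots\|v_i\|_2.\tag{D.5}$$

*Step 1: the pilots.* We have $\nabla_{\beta_t}\psi=-G_t^\gamma(W,\gamma_t)$ and $\nabla_{\gamma_t}\psi=-G_t^\beta(W,\beta_t)$. Thus $\nabla\Psi(\eta^*)=0$. When equations and unknowns are ordered as in Section 2, $\Gamma$ is block triangular with bounded blocks. Its diagonal blocks have eigenvalues at least $c$, by the proof of Lemma S.1. Hence $\|\Gamma^{-1}\|_{\rm op}\le C$.

Theorem 4.2(b), with all sparsity bounds equal to $d_t$, gives $\|\hat\eta-\eta^*\|_2=o_p(\delta)$.

Let $\Xi=\nabla^2\psi(W;\hat\eta)$. Summing (D.5) over coordinates gives $P\|\Xi\|_F^2\le Cd^2$ and $\|P\Xi^2\|_{\rm op}\le Cd$. Truncation therefore occurs with probability at most $CN^{-\epsilon}$. By (D.5) and the Cauchy–Schwarz inequality, it changes $P\Xi$ by at most $CN^{-\epsilon/2}$ in operator norm.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centred symmetric $D\times D$ matrices $\Xi_i$ with $\|\Xi_i\|_{\rm op}\le a$ and $\|\sum_iE\Xi_i^2\|_{\rm op}\le v$, it states that
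$$\Pr\Big(\Big\|\sum_i\Xi_i\Big\|_{\rm op}\ge x\Big)\le2D\exp\{-x^2/(2v+2ax/3)\}.$$
With $a=2dN^{\epsilon/2}$ and $v=CNd$, the sampling error of $\hat\Gamma$ is $O_p(N^{-\epsilon/2}\log N)$. Also $\|P\Xi-\Gamma\|_{\rm op}\le C\|\hat\eta-\eta^*\|_2$. So, with probability tending to one,
$$\|\hat\eta-\eta^*\|_2+\|\hat\Gamma-\Gamma\|_{\rm op}\le\delta.$$
Condition on such pilots, and put $\Delta=\eta^*-\hat\eta$.

*Step 2: the recursion.* We claim that, for $0\le l\le J$,
$$\|EZ_l-\Delta\|_2\le C\delta^{l+1},\qquad\|\operatorname{Cov}Z_l\|_{\rm op}\le C/N.\tag{D.6}$$
These bounds imply $E\|Z_l\|_2^2\le C(\delta^2+d/N)\le C\delta^2$. They hold for $l=0$. Suppose they hold for some $l<J$, and let $z=EZ_l$.

By independence and multilinearity, $E\,\mathcal T_f(Z_l^{(1)},\dots,Z_l^{(J)})=\mathcal T_f(z,\dots,z)$. For $f=\Psi$ or $\nabla\Psi$, this equals $f(\hat\eta+z)+O(\delta^{J+1})$ by (D.5). Hence
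$$EZ_{l+1}-\Delta=(I-\hat\Gamma^{-1}\Gamma)(z-\Delta)+O(\|z-\Delta\|_2^2+\delta^{J+1})=O(\delta^{l+2}).$$

If a real function $\Phi$ is affine in each copy, the Efron–Stein inequality gives
$$\operatorname{Var}\Phi(Z_l^{(1)},\dots,Z_l^{(J)})\le\frac CN\sum_{i=1}^JE\|\nabla_i\Phi\|_2^2.\tag{D.7}$$
For a unit vector $v$, the variance of $v^\top Z_{l+1}$ given the copies has expectation at most $C/N$, by (D.5). Its conditional mean has variance at most $C/N$, by (D.5) and (D.7). This completes the induction.

*Step 3: conclusion.* The first part of (D.4) follows from (D.5), $\|\Delta\|_2\le\delta$ and $E\|Z_J\|_2^2\le C\delta^2$.

For the second part, $P\tilde\psi=\mathcal T_\Psi(Z_J^{(1)},\dots,Z_J^{(J)})$. Its mean is $\theta+O(\delta^{J+1})$, and $\delta^{J+1}=o(N^{-1/2})$. Every term of $\nabla_i\mathcal T_\Psi$ either contains a copy of $Z_J$ or equals $\nabla\Psi(\hat\eta)$, whose norm is $O(\delta)$. So (D.7) bounds its variance by $C\delta^2/N$. ∎

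**Proof of Theorem 3.4.** Let $t$ attain $k_t=k$. One of the following cases holds.

- Case I: $s_{\gamma,t}\wedge s_{\beta,t}\ge k$.
- Case II: $\mu_t$ is unlisted and $s_{\gamma,t}\ge k$.
- Case III: $\pi_t$ is unlisted and $s_{\gamma,u}\wedge s_{\beta,t}\ge k$ for some $u<t$.

*Step 1: common ingredients.* Put $\ell=k-1$, $a^2=c_1\min(\log p/N,1/\ell)$ and $\varrho^2=\ell a^2\le c_1$, where $c_1$ is a small constant. For $Z\in\{\pm1\}^p$ and a set $I$ of $\ell$ coordinates, let $H=a\sum_{j\in I}Z_j$.

Let $\phi(x)=\min\{1,(2-2|x|)_+\}$. Write $\langle\cdot\rangle$ for expectation under the *base law*, whose density relative to uniform $Z$ is proportional to $\phi(H)$. Under this law, $H$ is symmetric and $|H|\le1$.

Under uniform $Z$, $EH^2=\varrho^2$ and $EH^4\le3\varrho^4$. Hence $E\phi(H)\ge1-4\varrho^2\ge1/2$, and
$$v_2:=\langle H^2\rangle\ge\varrho^2-12\varrho^4\ge\varrho^2/2,\qquad v_1:=\langle H\tanh(H/2)\rangle\in[v_2/3,v_2/2].$$

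A sign $V$ is drawn after $A_t$, and $Y=V+\varepsilon$ with an independent fair sign $\varepsilon$. If $t<T$, then $V$ is also the first coordinate of $S_{t+1}$. The conditional mean of $V$ is $A_t\mu_t$ in Cases I and II, and $A_uA_t\mu_t$ in Case III, with $\mu_t$ given below. Let $U$ be a fair sign, independent of $Z$ and of everything before time $t$. All unspecified covariates are independent fair signs, and all unspecified treatments are independent fair coins.

In each construction, the regressions after $t$ equal $V$, those before $t$ are constant, and the unspecified propensities equal $1/2$. All these models are correct, with at most one nonzero coefficient.

*Step 2: the alternatives $P_I$.*

**Case I.** Draw $Z$ from the base law, and set
$$S_t=Z,\qquad \pi_t=(1+e^{-H})^{-1}=\tfrac12\{1+\tanh(H/2)\},\qquad \mu_t=(H-v_1)/4.$$
Both models are correct and $k$-sparse, and $\theta=-v_1/4$. Also $\langle\pi_t\rangle=1/2$ and $\langle\pi_t\mu_t\rangle=0$.

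**Case II.** Draw $Z$ from the base law. With $U_+=(1+U)/2$ and $\kappa=v_1/v_2$, set
$$S_t=U_+Z,\qquad\pi_t=(1+e^{-U_+H})^{-1},\qquad\mu_t=\{U+\kappa U_+(H-v_1)\}/4.$$
Here $U$ is a function of $S_t$. The PS is correct and $k$-sparse, and $\theta=-\kappa v_1/8$. Also $\Pr(A_t=1\mid U)=1/2$ and $E(V\mid U,A_t=1)=U/4$.

We claim that $m_t^*$ is the constant $-\kappa v_1/4$. By Lemma S.2(a), we must check that $P\{(1-\pi_t)(4\mu_t+\kappa v_1)X_t\}=0$. The coordinates in $I$ are exchangeable, so only the equations for the intercept and for $U_+H$ are nontrivial. They are
$$\langle\{1-\tanh(H/2)\}(1+\kappa H)\rangle-1+\kappa v_1=0,$$
$$\langle\{1-\tanh(H/2)\}(1+\kappa H)H\rangle=\kappa v_2-v_1=0.$$
Both hold, so $\|\beta_t^*\|_0=1$.

**Case III.** Let $\kappa\in[0,1/4]$ and put $\nu=\langle(1+\kappa H/4)e^{-H}\rangle\in[e^{-1},e]$. Let $A_u$ be marginally fair. Relative to the base law, give $Z$ the density $1+\kappa H/4$ when $A_u=1$, and the density $(1+\kappa H/4)e^{-H}/\nu$ when $A_u=0$. Set $S_u=Z$ and $S_t=UZ$. By Bayes' rule, $1/\pi_u=1+e^{-H}/\nu$, so $\pi_u$ is correct and $k$-sparse. On $A_u=1$, set
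$$\pi_t=\frac{(1+U/4)(1+\kappa UH)}{2(1+\kappa H/4)}=\frac12+\frac{U(1/4+\kappa H)}{2(1+\kappa H/4)},\qquad\mu_t=\frac{UH-\kappa v_2}4.$$
The OR is correct and $k$-sparse, and $\theta=-\kappa v_2/4$. Given $A_u=1$ and $U$, the event $A_t=1$ has probability $(1+U/4)/2$. On this event $V$ has mean zero, because $\langle(1+\kappa UH)(UH-\kappa v_2)\rangle=0$.

We choose $\kappa$ so that $\gamma_t^*=0$, that is, $P\{w_{t-1}^*(2\pi_t-1)X_t\}=0$. Since $2\pi_t-1$ is odd in $U$, only the coordinates $UZ_j$ with $j\in I$ matter. Their equation is $\langle(1+e^{-H}/\nu)(1/4+\kappa H)H\rangle=0$, or equivalently
$$\kappa\{\nu v_2+\langle H^2\cosh H\rangle\}=\langle H\sinh H\rangle/4.$$
The left side is continuous in $\kappa$ and is smaller than the right side at $\kappa=0$. It is larger at $\kappa=1/4$, since $x\sinh x\le x^2\cosh x$. So a root exists, and it satisfies $\kappa\ge1/\{4(e+\cosh1)\}$.

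In every case, $\theta$ does not depend on $I$, and $|\theta|\ge c\varrho^2$.

*Step 3: the null law and regularity.* Let $\xi$ collect all underlying signs and coins other than $Z$. Its law under $P_I$ does not depend on $I$. Under $P_0$, give $\xi$ this law and let $Z$ be independent and uniform. By Step 2, the pair $(\pi_t,\mu_t)$ under $P_0$ is, in the three cases,
$$(1/2,\ 0),\qquad(1/2,\ U/4),\qquad((1+U/4)/2,\ 0).$$
Since $U$ is orthogonal to $X_t$, we have $\gamma_t^*=\beta_t^*=0$ and $\theta=0$.

Let $Q$ be the uniform law of $(\xi,Z)$. Each law above has a $Q$-density $f(\xi,H)\le C$ that is $C$-Lipschitz in $H$ and at least $c$ on $\{|H|\le1/2\}$. Under $Q$, the vector $X_T$ is sub-Gaussian and independent of the treatments. Its coordinates are orthogonal, with second moments at least $1/2$. Sub-Gaussianity transfers to each law because $f\le C$. For every $j$ and unit $v$, the Cauchy–Schwarz inequality gives
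$$E\{R_{j-1}(v^\top X_j)^2\}\ge c\,E_Q[R_{j-1}(v^\top X_j)^2\,1\{|H|\le1/2\}]\ge c(2^{-T}-C\varrho).$$
This is bounded below when $c_1$ is small.

All propensities are bounded away from $0$ and $1$, $|Y|\le2$, and $\varepsilon$ supplies the residual variance. To satisfy Assumption 1(a) and (b), generate each observed variable from its conditional law given the past, using independent noise. Let $Y(\mathbf 1)$ be the outcome when every treatment is set to one. Thus $P_0$ and all $P_I$ lie in $\mathcal M$.

*Step 4: indistinguishability.* We use the standard second-moment argument for sparse mixtures, as in Cai and Guo (2017). Let $f_I=dP_I/dP_0$. Under $P_0$, condition on $\xi$ and $(Z_j)_{j\in I\cap I'}$. Then $f_I$ and $f_{I'}$ are independent and have the same conditional mean. That mean is a $C$-Lipschitz function of $a\sum_{j\in I\cap I'}Z_j$, and it averages to one given $\xi$. Therefore
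$$E_0(f_If_{I'})\le1+Ca^2|I\cap I'|.$$

Draw $I$ by choosing one coordinate uniformly from each of $\ell$ disjoint groups of size $\lfloor p/\ell\rfloor$. Choose $c_1$ so that $CNa^2\le\epsilon\log p$. The divergence of the mixture of the $P_I^N$ from $P_0^N$ then satisfies
$$1+\chi^2\le E\,p^{\epsilon|I\cap I'|}\le\big(1+p^\epsilon/\lfloor p/\ell\rfloor\big)^\ell\le\exp(2p^{-\epsilon})\to1.$$
Total variation is at most $\sqrt{\chi^2}/2$. So every estimator errs by at least $c\varrho^2$ with probability at least $1/2-o(1)$ under one of these laws. Here $\varrho^2\asymp(k\log p/N)\wedge1$.

Finally, take $t=T$, make all covariates and treatments independent and fair, and let $V$ be independent of them with mean $0$ or $1/(2\sqrt N)$. For these two laws, $\chi^2\le e^{1/4}-1$. Under one of them, the error is at least $1/(4\sqrt N)$ with probability at least $1/3$. Taking the larger of the two bounds proves the theorem. ∎

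**Proof of Corollary 3.5.** Sufficiency follows from Theorems 3.3 and 3.1. For necessity, suppose $p\ge N^{1+\epsilon}$ and $k\log p/\sqrt N\to\infty$ along a subsequence. Cap all sparsity bounds at $\lceil\sqrt N\rceil$. This shrinks $\mathcal M$ and replaces $k$ by $k'=k\wedge\lceil\sqrt N\rceil$, where $k'\le p^{1/2-\epsilon'}$ for some $\epsilon'>0$ and large $N$. Since $\sqrt N\{(k'\log p/N)\wedge1\}\to\infty$, Theorem 3.4 rules out the root-$N$ rate. ∎

### D.2 Proofs of the results in Section 4

**Proof of Theorem 4.1.** Divide $G$ by $K$. Then $PG_j^2\le1$, $\|g(b)\|_2\le\|b-b^\circ\|_2$ and $(b^\circ-b)^\top g(b)\ge\kappa\|b-b^\circ\|_2^2$, with $\kappa=K^{-2}$. In particular,
$$\alpha:=\|v-b^\circ\|_2\le\|g(v)\|_2/\kappa.$$
Steps 1–3 concern one epoch, conditionally on its centre $b_0\in\mathbb B$. Note that $M\lambda^2=L$ and $\lambda\le1$.

*Step 1: total weight.* The weights are positive because $F\ge1/2$. Let $U_i=\sum_j(u_{i,j}^++u_{i,j}^-)$ and $z_i=u_i^+-u_i^-$. If the projection is active, then $b_0+z_i=\rho b_i$ with $\rho>1$ and $\|b_i\|_2=B$. So (R2) gives $z_i^\top g(b_i)\le(b_i-b_0)^\top g(b_i)$ in all cases. Writing $E_i$ for expectation over $W_i$ given the past,
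$$(1+\lambda^2)E_iU_{i+1}\le(1+\lambda^2/2)U_i+\lambda(b_i-b_0)^\top g(b_i).$$
Sum over $i$, use $U_1=\lambda$, and divide by $\lambda M$:
$$\frac{EU_{M+1}}{\lambda M}+\frac\lambda2E\operatorname{av}U_i\le\frac2M+E\operatorname{av}(b_i-b_0)^\top g(b_i).\tag{D.8}$$
The last term is at most $4B^2$, so $EU_{M+1}/\lambda\le2+4B^2M$.

*Step 2: the population moment.* Since $F(x)F(-x)=1+x^4/4\ge1$,
$$E_i\big[1/F\{\pm\lambda G_j(W_i,b_i)\}\big]\le\exp\{\mp\lambda g_j(b_i)+\lambda^2/2\}.$$
Put $\bar g=\operatorname{av}g(b_i)$. By iterated conditioning, each variable
$$\Lambda_j^\pm=\exp(\pm\lambda M\bar g_j-L/2)\Big/\prod_iF\{\pm\lambda G_j(W_i,b_i)\}$$
has mean at most one. By the update rule, the product in the denominator is at most $2pe^LU_{M+1}/\lambda$. Hence
$$\lambda M\|\bar g\|_\infty\le\tfrac32L+\log(2pU_{M+1}/\lambda)+\log\sum_j(\Lambda_j^++\Lambda_j^-).$$
By Jensen's inequality and Step 1, the right side has mean at most $CL$. Thus $E\|\bar g\|_\infty\le C\lambda$.

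*Step 3: accuracy within an epoch.* Split $b_i-b_0=(b_i-b^\circ)+(b^\circ-v)+(v-b_0)$. By (R3) and Young's inequality,
$$(b_i-b_0)^\top g(b_i)\le-\frac\kappa2\|b_i-b^\circ\|_2^2+\frac{\alpha^2}{2\kappa}+(v-b_0)^\top g(b_i).$$
The last term has average at most $\|v-b_0\|_1\|\bar g\|_\infty$. Insert this into (D.8), and use Step 2 and $1/M\le\lambda^2$. For a constant $C_1=C_1(B,K)$,
$$E\operatorname{av}\{\|b_i-v\|_2^2+\lambda U_i\}\le C_1(\lambda^2+\alpha^2+\lambda\|b_0-v\|_1).\tag{D.9}$$

*Step 4: restarts.* Soft-thresholding keeps the centre in $\mathbb B$. Since $(|x|-h)_+\le x^2/(4h)$, thresholding any vector $b$ at level $h$ gives a vector $b'$ with
$$\|b'-v\|_1\le2sh+\|b-v\|_2^2/(4h).$$
In epoch $l$, let $x_l=\lambda E\|b_0-v\|_1$ and $y_l=s\lambda^2+\alpha^2$. For $\zeta\ge C_1$, the last display, Jensen's inequality and (D.9) yield
$$x_{l+1}\le(2\zeta+1)y_l+x_l/4.$$
Now $y_l\le2y_{l+1}$ and $x_0\le B\sqrt s\le By_0$. By induction, $x_l\le\max(B,8\zeta+4)\,y_l$.

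Projection onto $\mathbb B$ shrinks every coordinate. Treating the support of $v$ and its complement separately gives
$$\|b_i-v\|_1\le\sqrt s\,\|b_i-v\|_2+\|b_0-v\|_1+U_i.$$
Together with (D.9), this shows that $E\operatorname{av}\{\|b_i-v\|_2^2+\lambda\|b_i-v\|_1\}\le Cy_l$. In the last epoch $n/4<M\le n$, so $\lambda\asymp\lambda_*$. This proves (4.2), and Step 2 proves (4.1). ∎

**Proof of Theorem 4.2.** Apply Theorem 4.1 to each call, conditionally on the earlier blocks. Write $g_t^\gamma,g_t^\beta$ for the population moments in these calls.

(a) The first vector equals $\operatorname{av}g_t^\gamma(\gamma_{t,i})$, by the definition of $\hat\omega_t$. The second equals the average of $g_t^\beta$ over its iterates, because $g_t^\beta$ is affine. Now apply (4.1).

(b) By (4.2) and Markov's inequality,
$$e_{\gamma,t}=O_p\{r_{\gamma,t}+\|g_t^\gamma(\gamma_t^*)\|_2\},\qquad e_{\beta,t}=O_p\{r_{\beta,t}+\|g_t^\beta(\beta_t^*)\|_2\}.\tag{D.10}$$
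Both moments would vanish if the earlier fits were replaced by their starred versions. So (A.1), (D.3) and Hölder's inequality give
$$\|g_t^\gamma(\gamma_t^*)\|_2\le C\sum_{u<t}e_{\gamma,u},\qquad\|g_t^\beta(\beta_t^*)\|_2\le C\sum_{u\le T}e_{\gamma,u}+C\sum_{u>t}e_{\beta,u}.$$
Induction in the order of the calls proves (b).

(c) For $t\le\tau$, use (b). If $\pi_t$ is correct, conditioning on $X_t$ and $R_{t-1}=1$ shows that $g_t^\gamma(\gamma_t^*)=0$, whatever the earlier weights are. So (D.10) covers the rest of $\mathcal P$.

For $t\notin\mathcal P$, argue by backward induction. Here $m_t^*=\mu_t$ and $t>\tau$, so Lemma S.2(a) applies to the hybrid (D.2). It gives
$$g_t^\beta(\beta_t^*)=P\{\hat w_{t-1}A_t(\hat\omega_t-1)(\hat Y_{t+1}-Y_{t+1}^\dagger)X_t\}.$$
By (A.1), (D.3) and the induction hypothesis, the Euclidean norm of this vector is at most
$$C\sum_{u>t,\ u\in\mathcal P}e_{\gamma,u}+C\sum_{u>t,\ u\notin\mathcal P}e_{\beta,u}=O_p(r).$$
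Since $r_{\beta,t}\le r$, (D.10) gives $e_{\beta,t}=O_p(r)$. ∎
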